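# SEQUENTIAL SAMPLING DOES NOT IMPROVE THE MINIMAX EXPONENT FOR ESTIMATING THE $L^1$ DISTANCE TO CONVEXITY IN TWO OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a function on a cube of fixed dimension $d\ge2$ is observed with independent Gaussian error, and that each design point may depend on all earlier observations. We determine the exponent of the minimax error in estimating its $L^1$ distance to the convex functions. With $n$ observations and Hölder smoothness $s\ge0$, the error is $n^{-\beta/(2\beta+d)+o(1)}$, where $\beta=\max\{s,2\}$. A design chosen in advance attains this rate. With exact evaluations and $s\ge2$, the error is $n^{-s/d+o(1)}$. Thus, for $s\ge2$, estimating this one number has the same exponent as recovering the whole function. The lower bound embeds a hierarchy of linear inequalities, derived from an error-correcting code, in the problem of fitting a convex function to a smooth one.

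## 1 INTRODUCTION

Suppose that a simulation model returns noisy values of a function $f$ on a cube in $\mathbb R^d$. An analyst who intends to treat $f$ as convex would like to know how large an error this entails. A natural measure is the distance $\Delta(f)$, in the $L^1$ norm, from $f$ to the convex functions. We ask how many simulation runs are needed to estimate $\Delta(f)$, and whether it helps to place them sequentially.

The question comes from Jian, Henderson, and Hunter (2014), who estimate the posterior probability that $f$ is convex on a fixed finite design; see also Jian and Henderson (2020). They observe that the conclusion depends strongly on the number and position of the design points, and that it is unstable for nearly linear functions. They propose two remedies: enlarging the design in response to the data, and reporting a distance in place of a binary indicator. We determine the worst-case cost of combining these proposals, with distance measured in $L^1$ over the whole domain.

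Earlier work falls into three groups. In the first, the observation scheme is prescribed. Juditsky and Nemirovski (2002), whose result is the closest to ours, consider a Hölder signal on an interval in white noise. They show that estimating its distance to the positive, monotone or convex functions is as hard as estimating the signal, up to a logarithmic factor. Blanchard, Carpentier, and Gutzeit (2018) study related tests for a Gaussian vector. Lower bounds of this kind use many independent local perturbations, and they need not survive when the analyst controls the design. For example, the $L^1$ distance from a bounded $f$ to the *nonnegative* functions can be estimated with error $O(n^{-1/4})$ in every dimension, by taking $\sqrt n$ replications at each of $\sqrt n$ random points.

The second group allows sequential designs but estimates all of $f$. Here sequential sampling does not improve the classical rate $n^{-s/(2s+d)}$ (Castro, Willett, and Nowak 2005). This gives no lower bound for a single functional, as the preceding example shows.

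The third group is property testing, where evaluations are exact. Parnas, Ron, and Rubinfeld (2006) formulate distance estimation in that setting, and Berman, Raskhodnikova, and Yaroslavtsev (2014) study convexity under $L^p$ distances. Belovs, Blais, and Bommireddi (2020) show that adaptivity can give an exponential saving in testing convexity on a grid. In Gaussian space of growing dimension, Chen et al. (2025) prove lower bounds for testing convex sets, including one for nonadaptive tolerant tests, and Ferreira Pinto et al. (2026) give sample-based tests for Lipschitz functions. These results do not determine the cost of sequential distance estimation in fixed dimension.

We show that, for fixed $d\ge2$, Hölder smoothness $s\ge0$ and independent Gaussian noise, the best worst-case error from $n$ sequential observations is
$$n^{-\beta/(2\beta+d)+o(1)},\qquad \beta=\max\{s,2\}.$$
Unlike the distance to nonnegativity, therefore, the distance to convexity suffers the curse of dimensionality under every design. We also show that accuracy $\varepsilon$ requires $\varepsilon^{-d/\beta+o(1)}$ distinct points even without noise. These are statements about estimating $\Delta(f)$. They are not lower bounds for testing $\Delta(f)=0$.

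The proof treats the affine pieces of a convex approximation as hinged plates. We construct a smooth $f$ for which the plates are cheap to tilt but expensive to bend or separate. They then act as levers, adders and one-way stops. Repeating one mechanism at many scales makes $\Delta(f)$ reveal whether a large linear system is feasible. We choose the system so that a small part of its data says nothing about feasibility.

Section 2 states the problem, and Section 3 gives the upper bounds. Section 4 constructs the linear system, Section 5 realizes it with plates, and Section 6 passes to smooth functions. Section 7 contains the main theorem, which we discuss in Section 8.

For a set $T$, we write $T^\circ$ for its interior and $|T|$ for its volume. Balls are closed unless stated otherwise, and $2Z$ is the ball concentric with $Z$ of twice the radius. We write $x_+=\max\{x,0\}$.

## 2 PROBLEM STATEMENT, ASSUMPTIONS, AND NOTATION

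Let $S=[-1,1]^d$, where $d\ge2$ is fixed, and define
$$\Delta(f)=\inf\Big\{\int_S|f-g| \;:\; g:S\to\mathbb R\text{ is convex}\Big\}.$$
For $s>0$, put $k=\lceil s\rceil-1$. Let $\mathcal F_s$ consist of the functions whose partial derivatives of orders $0,\dots,k$ are bounded by 1 in absolute value, and whose derivatives of order $k$ are Hölder continuous with exponent $s-k$ and constant 1. Let $\mathcal F_0$ consist of all measurable $f$ with $|f|\le1$.

We assume the following.

1. The observations are $Y_i=f(X_i)+\sigma\xi_i$, where $\sigma\ge0$ is fixed and $\xi_i$ is standard normal, independent of $X_i$ and of the past.
2. Each $X_i\in S$ may depend on the earlier points and observations, and on auxiliary randomness.

The minimax risk is
$$R_n(s,\sigma)=\inf\ \sup_{f\in\mathcal F_s}\ \mathbb E\,|\hat\Delta-\Delta(f)|,$$
where the infimum is over all procedures that return an estimate $\hat\Delta$ after at most $n$ observations. Computation is unrestricted. A procedure is *nonsequential* if it chooses all its points, possibly at random, before making any observation.

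Positive constants $c$ and $C$ may change from line to line, and may depend on $d$, $s$ and $\sigma$. From Section 4 onward they may also depend on a block length $N$, but never on the depth $L$ or on the labels introduced there.

## 3 NONSEQUENTIAL ESTIMATORS

For smooth functions, a plug-in estimator suffices. For rough functions, we compare finitely many convex candidates using multilevel Monte Carlo (Giles 2008).

**Algorithm 1** A nonsequential estimator of $\Delta(f)$.

**Require:** An accuracy $\varepsilon\in(0,1/2)$, a finite set $\mathcal G$ of integrable convex functions, and a number $H\ge1+\log|\mathcal G|$.

1. Set $J=\lceil\log_2(1/\varepsilon)\rceil$, and perform Steps 2 and 3 for $l=1,\dots,J$.
2. Draw $m_l=\lceil4^{-l}H\varepsilon^{-2}\rceil$ independent uniform points of $S$, and take $4^l$ observations at each.
3. At each such point $X$, let $Z_i$ be the mean of the first $4^i$ observations, except that $Z_0=0$. For $g\in\mathcal G$, let $V_l(g)$ be the average over these points of $|Z_l-g(X)|-|Z_{l-1}-g(X)|$.
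4. **Return** $\min_{g\in\mathcal G}\{\|g\|_1+2^d\sum_lV_l(g)\}$.

**Proposition 1** For $s\ge2$, nonsequential procedures attain risk $O(n^{-s/(2s+d)})$ over $\mathcal F_s$ when $\sigma>0$, and $O(n^{-s/d})$ when $\sigma=0$. Over $\mathcal F_0$, they attain risk at most $n^{-2/(d+4)+o(1)}$.

*Proof.* Divide $S$ into $m^d$ equal cubes. On each, interpolate sample means by a polynomial on a fixed tensor grid that reproduces polynomials of degree $\lceil s\rceil-1$. With equal replication, the resulting $\hat f$ satisfies
$$\mathbb E\|\hat f-f\|_1\le C\big(m^{-s}+\sigma\sqrt{m^d/n}\big)$$
whenever $n\ge Cm^d$. Since $|\Delta(\hat f)-\Delta(f)|\le\|\hat f-f\|_1$, optimizing $m$ proves the first statement.

Now let $|f|\le1$, and take a convex $g$ with $\|f-g\|_1\le\Delta(f)+\varepsilon$. Then $\|g\|_1\le C$. Jensen's inequality on small cubes gives $g\le C$ on $S/2$ and $g\le C\varepsilon^{-d}$ on $(1-\varepsilon)S$. Integrating $2g((x+y)/2)\le g(x)+g(y)$ over $y\in S/2$ gives $g\ge-C$ on $S$.

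Put $\tilde g(x)=g((1-\varepsilon)x)$. By convexity, $\tilde g\le g+C\varepsilon$. The bounded functions $G=\min\{g,1\}$ and $\tilde G=\min\{\tilde g,1\}$ therefore satisfy $\tilde G\le G+C\varepsilon$. Their integrals differ by at most $C\varepsilon$, by a change of variables, so $\|G-\tilde G\|_1\le C\varepsilon$. The identity $|f-g|=g-f+2(f-G)_+$ now gives
$$\|f-\tilde g\|_1\le\Delta(f)+C\varepsilon .$$
Moreover, $\|\tilde g\|_r\le C\varepsilon^{-d(1-1/r)}$ for each $r>1$.

For $r>1$, the convex functions on $S$ with $L^r$ norm at most 1 can be covered by $\exp(C_r\varepsilon^{-d/2})$ balls of radius $\varepsilon$ in $L^1$ (Gao and Wellner 2017, Theorem 1.1). Given $\eta>0$, take $r$ close to 1 and rescale. We obtain a set $\mathcal G$ of convex functions, independent of $f$, for which we may take $H=C_\eta\varepsilon^{-d/2-\eta}$, and such that
$$\Delta(f)\le\min_{g\in\mathcal G}\|f-g\|_1\le\Delta(f)+C\varepsilon .$$

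Run Algorithm 1 with this set. By telescoping, the quantity minimized in Step 4 has expectation within $C\varepsilon$ of $\|f-g\|_1$. Each term averaged in $V_l(g)$ is bounded in absolute value by $|Z_l-Z_{l-1}|$, which has second moment at most $C4^{-l}$. Symmetrization and the maximal inequality for finitely many Rademacher sums give
$$\mathbb E\max_{g\in\mathcal G}|V_l(g)-\mathbb EV_l(g)|\le C2^{-l}\sqrt{H/m_l}\le C\varepsilon .$$
The risk is thus at most $CJ\varepsilon$, at a cost of at most $CJH\varepsilon^{-2}$ observations. Since $\eta$ is arbitrary, the result follows. □

## 4 A HIDDEN LINEAR SYSTEM

Let $N\ge20$ be a multiple of 10. At most $2^{0.47N}$ binary words of length $N$ have weight at most $N/10$. A given nonzero word is orthogonal to $N/2$ independent random words with probability $2^{-N/2}$. Hence there is a linear code $\mathcal C\subset\mathbb F_2^N$, of size at most $2^{N/2}$, whose dual contains no nonzero word of weight at most $N/10$. It follows that any $N/10$ coordinates of a uniform element of any coset of $\mathcal C$ are independent fair bits.

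The Hamming balls of radius $N/10$ about the codewords cover at most $2^{0.97N}$ words. We can therefore fix a word $w^*$ whose distance from $\mathcal C$ is $\gamma N$, with $1/10<\gamma\le1$.

Take a rooted tree of depth $L$ in which each internal node $v$ has $2N$ children $v\iota$, indexed by $\iota=(i,b)\in\{1,\dots,N\}\times\{0,1\}$. Give the root the label 0 or 1, and label the other nodes recursively. At an internal node $v$, independently draw a word $w$ uniformly from $\mathcal C$ if $v$ has label 1, and from $w^*+\mathcal C$ otherwise. Give child $(i,b)$ the label 1 exactly when $w_i=b$. In every labeling, exactly half of the leaves have label 1.

For a node $v$ of depth $j$, define
$$t_v=\begin{cases}\gamma^L&\text{if }v\text{ has label }1,\\ \gamma^L-\gamma^{L-j}&\text{if }v\text{ has label }0.\end{cases}$$
Then $|t_v|\le1$, and a root with label 0 has value 0. For $y\in\mathcal C$, the average of $t_{v(i,y_i)}$ over $i$ is $\gamma^L-\gamma^{L-j-1}\operatorname{dist}(y,w)/N$. Consequently,
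$$t_v\ge\frac1N\sum_{i=1}^Nt_{v(i,y_i)}\qquad\text{for all }y\in\mathcal C. \tag{1}$$

The next lemma is an instance of the familiar fact that orders of indistinguishability multiply under composition; compare Sherstov (2013).

**Lemma 2** If an adaptive algorithm always reads fewer than $k_L=(N/10)^L$ leaf labels, then the distribution of its output does not depend on the root label.

*Proof.* We show by induction on $L$ that the labels of any fixed set of fewer than $k_L$ leaves have the same law under both root labels. For $L=0$ the set is empty.

For $L>0$, call a child of the root *heavy* if at least $k_{L-1}$ of the chosen leaves lie in its subtree. Fewer than $N/10$ children are heavy. Their labels depend on fewer than $N/10$ coordinates of $w$, and so have the same joint law under both root labels. Given the labels of all the children, the subtrees are independent. By induction, the chosen leaves in a subtree that is not heavy have a law that does not depend on its label. This proves the claim.

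For fixed auxiliary randomness, each transcript of an adaptive algorithm is an event specifying fewer than $k_L$ particular labels. It therefore has the same probability in both cases. □

## 5 CONVEXITY

The *cells* of a convex piecewise affine function on a polytope are the maximal full-dimensional sets on which it is affine. They meet in common faces. The *bend* of a continuous piecewise affine function across a facet is the jump in its normal derivative. Such a function on a convex polytope is convex exactly when all its bends are nonnegative.

Fix a regular simplex $P\subset S^\circ$ inscribed in the unit sphere, and call one vertex $p$ its *port*. The port of a copy $z+\rho P$ is $z+\rho p$. Fix $\tau$ with $2^{-1/d}<\tau<2^{-1/(d+1)}$. For a polytope $T$, let $T^-$ be its contraction by the factor $\tau$ about its centroid.

### 5.1 One Level

We will subdivide $P$ into small copies of $P$ and other cells, called *plates*. Each plate is *free*, *fixed* or *stopped*. A stopped plate $T$ carries a ball $Z_T$ with $2Z_T\subset T^\circ\setminus T^-$.

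A family $\delta=(\delta_T)$ of affine functions, one for each plate, is *admissible* if:

- the functions agree at common vertices;
- $\delta_T=0$ when $T$ is fixed;
- $\delta_T\ge0$ at the center of $Z_T$ when $T$ is stopped.

The idea of computing with a mechanism goes back to Kempe (1876). Our mechanism uses the standard lifting of a Delaunay subdivision to a paraboloid (Edelsbrunner and Seidel 1986).

**Lemma 3** There is a constant $A\ge1$, depending only on $d$, with the following property. Put $\rho=(AN)^{-1/d}$. There is a convex piecewise affine function $\varphi$ on $P$, zero on $\partial P$, whose cells include $2N$ disjoint copies $P_\iota=z_\iota+\rho P\subset P^\circ$. Its only vertices on $\partial P$ are those of $P$. Its other cells can be designated as plates so that the following hold.

(a) With $\varphi$ extended by zero, the function $\varphi(x)+\sum_\iota\rho^2\varphi((x-z_\iota)/\rho)$ has a positive bend across every facet of every $P_\iota$.

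(b) If $\delta$ is admissible, then the numbers $t=\delta(p)$ and $t_\iota=\delta(z_\iota+\rho p)/\rho$ satisfy
$$t\ge\frac1N\sum_{i=1}^Nt_{(i,y_i)}\qquad\text{for all }y\in\mathcal C. \tag{2}$$

(c) Every solution of (2) with entries in $[-1,1]$ arises in this way from an admissible $\delta$ with $|\delta|\le C$. This $\delta$ can be chosen to vanish at the other vertices of $P$ and of the $P_\iota$, and to be nonnegative on every $2Z_T$.

*Proof.* For a ball $B=B(z,r)$, write $\|x-z\|^2-r^2=\|x\|^2-\ell_B(x)$, where $\ell_B$ is affine. Suppose that a finite set $X$ meets $B$ only in a set $Y\subset\partial B$. Then the lower convex hull of the heights $\|x\|^2$, $x\in X$, is at least $\ell_B$, with equality exactly on $\operatorname{conv}Y$. If $Y$ affinely spans $\mathbb R^d$, then $\operatorname{conv}Y$ is a cell. We use this fact to prescribe cells by placing balls.

*Step 1: terminals.* For each facet $F$ of $P$, choose a ball $B_F$ with the vertices of $F$ on its boundary. Put its center so far outside $P$ that it contains neither the origin nor the remaining vertex. Choose $R\ge2$ with all $B_F\subset B(0,R)$. Choose also an open ball $U\subset P^\circ$, of radius $r_0$ about the origin, that misses every $B_F$.

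Let $B^{\rm in}$ and $B^{\rm out}$ have diameters $[r_0p/2,p]$ and $[p,2Rp]$. They are tangent to the unit sphere at $p$, from inside and outside respectively. All these choices depend only on $d$. For a large enough $A=A(d)$, we can thus place $2N$ disjoint balls $B(z_\iota,2R\rho)$ in $U\setminus B^{\rm in}$.

Call $B^{\rm in}$ and the balls $z_\iota+\rho B^{\rm out}$ *terminal*. Remove from $U$ the terminal balls and the balls $B(z_\iota,R\rho)$. The remainder $\Omega$ is open and connected. Each terminal ball has a nonempty, relatively open *exposed* part of its boundary, namely the part in $U$ outside the balls $B(z_\iota,R\rho)$.

*Step 2: a network.* For each $y\in\mathcal C$, let $r_{y,0}$ denote $t$, and introduce variables $r_{y,1},\dots,r_{y,N}$ with the equations
$$r_{y,i}=r_{y,i-1}-t_{(i,y_i)}/N .$$
Then (2) says that the *slack variables* $r_{y,N}$ are nonnegative. Each equation has three distinct variables, all with nonzero coefficients.

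Represent $t$ and the $t_\iota$ by their terminal balls. Represent the other variables and the equations by distinct points of $\Omega$. Join each equation to its three variables by polygonal arcs in $\Omega$, which leave the terminal balls radially at distinct exposed points. For $d\ge3$, the arcs can be made disjoint except at their ends.

For $d=2$, make all crossings transversal and double, and replace each by the usual crossover made of three additions (McColl 1981). Specifically, delete the arcs near the crossing, and put new variables $a_1,\dots,a_4$ at the four loose ends in cyclic order. Put a variable $a_0$ at the center, and draw the equations
$$a_0=a_1+a_2,\qquad a_0=a_2+a_3,\qquad a_0=a_3+a_4$$
in three of the quadrants. They impose exactly $a_1=a_3$ and $a_2=a_4$ on the loose ends. An arc that now joins two variables stands for their equality.

Put a small ball around each nonterminal node and each corner of an arc. Fill each remaining straight segment with much smaller balls whose diameters partition it. The balls along arcs, including those at corners, are *links*. For small enough radii, all new balls lie in $\Omega$, apart from their tangencies with terminal balls. Moreover, two balls meet only if they are consecutive along an arc, and then in a single point, which we call a *contact*. The port on each terminal ball also counts as a contact.

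*Step 3: pins.* On the boundary of each ball we mark further points, called *pins*, using exposed points in the terminal case. Consider the affine functions that vanish at the pins of a given ball.

- On a variable ball, take $d$ affinely independent pins whose hyperplane misses the contacts. The functions in question are the multiples of one affine function $h$, and the multiplier is the value of the variable. Normalize so that $h(p)=1$ for $B^{\rm in}$, and $h(z_\iota+\rho p)=\rho$ for the other terminal balls. For a slack variable, make $h$ positive at a contact.

- On an equation ball, take $d-1$ pins so that any $d+1$ of the $d+2$ marked points are affinely independent. This is possible because three distinct points on a sphere are not collinear. The values at the three contacts are then subject to exactly one linear relation, whose coefficients are all nonzero.

- On a link with contacts $x$ and $x'$, let any $\lambda\ne0$ be given. Choose an affine $h$ with $h(x)=1$ and $h(x')=\lambda$ that vanishes at an interior point of the ball off the line through $x$ and $x'$. Take $d$ affinely independent pins on $\{h=0\}$. The resulting relation is that the value at $x'$ is $\lambda$ times the value at $x$.

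Choose the ratios $\lambda$ so that each equation ball imposes its intended equation, and each arc between two variables imposes equality. Finally, attach at each pin a tiny externally tangent ball, called an *anchor*, that otherwise lies in $\Omega$ and meets no other ball of the network. Mark $d$ more points on its boundary which form a full-dimensional simplex with the pin.

Let $X$ consist of the contacts, the pins, the anchor points, and the vertices of $P$ and the $P_\iota$. Each variable, equation, link or anchor ball meets $X$ exactly in its own marked points, which affinely span $\mathbb R^d$. Each therefore defines a cell. So does $B(z_\iota,\rho)$, whose cell is $P_\iota$. The balls $B_F$ and $z_\iota+\rho B_F$ meet $X$ only in the vertices of the corresponding facets.

*Step 4: removing unintended relations.* Let $\mathcal V$ be the space of functions on $X$ that are affine on the marked points of each ball in Step 3. It contains $\|x\|^2$. By avoiding finitely many proper subspaces, choose heights $H\in\mathcal V$ close to $\|x\|^2$ with this property: if $H$ is affine on a subset of $X$, then so is every member of $\mathcal V$.

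Strict inequalities survive a small perturbation. Hence the lower convex hull of $H$ retains the prescribed cells, and has every point of $X$ as a vertex. Subtract its affine interpolant on the vertices of $P$, and call the result $\varphi$. By the choice of $H$, every member of $\mathcal V$ extends affinely over every cell of $\varphi$.

Declare the anchor cells fixed, the slack cells stopped, and the other plates free. In a slack cell, place $2Z_T\subset T^\circ\setminus T^-$ near a vertex where $h>0$, so that $h>0$ on $2Z_T$.

Admissible families now correspond to the members of $\mathcal V$ that vanish at all anchor points, including the pins, and give nonnegative values to the slack variables. This proves (b). Conversely, a solution of (2) determines all the other variables, and hence the values at all contacts, as linear functions of its entries. Assign zero to the remaining points of $X$. This proves (c).

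For (a), first use the unperturbed heights. Up to one affine function, the function in (a) is the lower hull of $\|x\|^2$ over $X$ outside the $P_\iota$, and the lower hull over $z_\iota+\rho X$ inside $P_\iota$. Take $B=z_\iota+\rho B_F$. Both hulls are at least $\ell_B$, with equality only on the facet $z_\iota+\rho F$, so the bend there is positive. Each one-sided normal derivative is a minimum or maximum of finitely many linear functions of the heights. The bend therefore stays positive for a small enough perturbation. □

### 5.2 All Levels

Assign $P$ to the root of the tree. If a node $v$ of depth $j$ is assigned $P_v=z_v+\rho^jP$, assign $z_v+\rho^jP_\iota$ to its child $v\iota$. On $P$, define
$$q(x)=\sum_{j=0}^{L-1}\ \sum_{v\text{ of depth }j}\rho^{2j}\varphi\big((x-z_v)/\rho^j\big).$$
On $S\setminus P$, let $q(x)=\Lambda(\|x\|_P-1)$. Here $\|\cdot\|_P$ is the gauge of $P$, and the constant $\Lambda$ is large enough to make the bends across $\partial P$ positive.

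By Lemma 3(a), $q$ is convex and all its bends are at least $c\rho^L$. Both $q$ and its gradient are bounded by $C$. It has three kinds of cells:

- the $d+1$ *outer cells* outside $P$, which have level 0;
- the rescaled plates of each internal node, whose level is the depth of that node;
- the simplices $P_v$ of the leaves, which have level $L$.

We declare the outer cells and the leaf cells fixed. We write $q_T$ for the affine function that equals $q$ on a cell $T$.

Since $P_\iota\subset P^\circ$, cells that touch differ in level by at most one. Take a cell of level $j$ together with the cells touching it. Divide lengths by $\rho^j$ and values of $q$ by $\rho^{2j}$. Up to translation and the addition of an affine function, the result belongs to a finite list that does not depend on $L$. This makes the constants below uniform. In particular, each cell touches at most $C$ cells, and is at distance at least $c\rho^j$ from all the others.

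## 6 SMOOTH FUNCTIONS WITH DIFFERENT DISTANCES TO CONVEXITY

Throughout this section $N$ is fixed, $L$ is sufficiently large, and
$$K=(200A)^L,\qquad\theta=\rho^L/K .$$
The values $t_v$ will be carried by slopes of order $\theta$. The factor $K$ makes tilting a plate much cheaper than separating two plates. It is important that its base, $200A$, does not depend on $N$.

### 6.1 Construction

In each cell $T$, choose a convex body $T^*\subset(T^-)^\circ$ with smooth boundary, volume $|T|/2$, and the same centroid as $T$. To obtain one, approximate $T$ closely by a smooth convex body, then translate and dilate it to the required centroid and volume. The inclusion holds because $\tau>2^{-1/d}$. We make this choice, and the choices of $W$ and $\chi$ below, once for each of the finitely many cell types, and transfer them by scaling.

Let $\psi=-1$ on the sets $T^*$ and $\psi=1$ elsewhere. Then $\int_T\psi\ell=0$ for every affine $\ell$.

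Let $g$ be convex and integrable, and let $\ell_T$ be a supporting affine function of $g$ at the centroid of $T$. The function $g-\ell_T$ is convex, nonnegative, and zero at the centroid. Its integral over $T^-$ is thus at most $\tau^{d+1}$ times its integral over $T$. Therefore
$$\int_T\psi g\ \ge\ (1-2\tau^{d+1})\int_T(g-\ell_T),\qquad 1-2\tau^{d+1}>0. \tag{3}$$

The labels enter through a function $a$. On a leaf cell $P_v$, it is the affine function equal to $\theta\rho^Lt_v$ at the port and zero at the other vertices. On every other cell, $a=0$.

**Lemma 4** For each labeling there is a $C^\infty$ function $f$ on $S$ with the following properties. Put $u=\psi(q+a-f)$. In the interior of a cell $T$ of level $j$, let $D(x)=\operatorname{dist}(x,\partial T^*)$.

(a) We have $0\le u\le CK\rho^jD$. Also, $u=0$ on $T^-$ if $T$ is fixed, and on $Z_T$ if $T$ is stopped.

(b) We have $u\ge c\min\{K\rho^jD,\rho^{2j}\}$ if $T$ is free. The same holds outside $2Z_T$ if $T$ is stopped.

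(c) The derivatives of $f$ of order $k$ are bounded by $C_kK\rho^{-L(k-2)_+}$.

(d) We have $f=f_0+\theta\rho^L\sum_{v\text{ leaf}}t_v\nu_v$. Here $f_0$ and the $\nu_v$ do not depend on the labels, $0\le\nu_v\le1$, and $\nu_v$ is supported in $P_v^\circ$. The integral $\int\psi\nu_v$ is the same for all leaves.

*Proof.* By Section 5.2, there is a smooth partition of unity $(\eta_T)$ on $S$ such that $\eta_T$ vanishes on cells that do not touch $T$, and has derivatives of order $k$ bounded by $C_k\rho^{-kj(T)}$. Here $j(T)$ is the level of $T$. Indeed, take bumps equal to 1 on $T$ and supported within distance $c\rho^{j(T)}$ of it, and divide by their sum. Define
$$Q=\sum_T\eta_T\,\big(q_T-\rho^{2j(T)}\big).$$
If $T'$ touches a cell $T$ of level $j$, then $0\le q_T-q_{T'}\le C\rho^{2j}$ on $T$. Hence $c\rho^{2j}\le q-Q\le C\rho^{2j}$ there, and the derivatives of $Q-q_T$ of order $k$ are bounded by $C_k\rho^{j(2-k)}$. Since $|a|\le\rho^{2L}/K$, the function $q+a-Q$ also lies between constant multiples of $\rho^{2j}$.

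Next choose a smooth function $W$ on each cell.

- On a free cell, $W$ is negative inside $T^*$ and positive outside, with nonzero gradient on $\partial T^*$.
- On a stopped cell, multiply such a function by a smooth nonnegative function whose zero set is $Z_T$.
- On a fixed cell, $W$ is nonnegative with zero set $T^-$.

Choose a smooth $\chi:T\to[0,1]$, compactly supported in $T^\circ$, that equals 1 near $\{W\le0\}$. On $T$, set
$$f=(1-\chi)Q+\chi\,(q+a-K\rho^{2j}W).$$
This function equals $Q$ near all cell boundaries, so it is smooth on $S$. Moreover,
$$u=(1-\chi)(q+a-Q)+\chi K\rho^{2j}|W| .$$

We have $|W|\le CD/\rho^j$ everywhere, and $D\ge c\rho^j$ wherever $\chi\ne1$. This gives (a). On the sets described in (b) we have $|W|\ge cD/\rho^j$, which gives (b). The derivatives of $f-q_T$ of order $k$ are bounded on $T$ by $C_kK\rho^{j(2-k)}$, which gives (c). For (d), take $\nu_v$ to be $\chi$ times the barycentric coordinate of the port of $P_v$. □

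For every integrable convex $g$, the identity $|f-g|=\psi(g-f)+2(\psi(f-g))_+$ yields
$$\|f-g\|_1=I+\sum_TE_T(g),\qquad E_T(g)=\int_T\psi g+2\int_T\big(\psi(f-g)\big)_+, \tag{4}$$
where $I=-\int_S\psi f$. Both terms of $E_T(g)$ are nonnegative, by (3). Exactly half of the leaves have label 1, so Lemma 4(d) shows that $I$ is the same for all labelings.

### 6.2 Root Label Zero

**Proposition 5** If the root has label 0, then $\Delta(f)\le I+C\theta^2/K$.

*Proof.* For each internal node $v$, apply Lemma 3(c) to the numbers $t_v$ and $t_{v\iota}$, which satisfy (1). Call the resulting family $\delta^v$. If $v$ has depth $j$, define
$$\delta(x)=\theta\rho^j\,\delta^v\big((x-z_v)/\rho^j\big)$$
on its plates. Set $\delta=a$ on the leaf cells and the outer cells.

The definitions on the two sides of $\partial P_v$ both give $\theta\rho^jt_v$ at the port and zero at the other vertices. At the root, this uses the fact that its value is 0. Thus $\delta$ is continuous. Its gradient is bounded by $C\theta=C\rho^L/K$, while the bends of $q$ are at least $c\rho^L$. Hence $g=q+\delta$ is convex for large $L$.

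Since $g$ is affine on each cell, $\int_T\psi g=0$. Furthermore,
$$\psi(f-g)=-u-\psi(\delta-a).$$
This is nonpositive on the fixed cells, where $\delta=a$. It is also nonpositive on each $2Z_T$, where $\psi=1$, $a=0$ and $\delta\ge0$.

Elsewhere in a plate of level $j$, it is at most $C\theta\rho^j-u$. Because $\theta\rho^j\le\rho^{2j}/K$, Lemma 4(b) shows that it can be positive only where $D\le C\theta/K$. That set has volume at most $C\rho^{j(d-1)}\theta/K$. So $E_T(g)\le C|T|\theta^2/K$, and summing in (4) completes the proof. □

### 6.3 Root Label One

We now bound (4) from below for an arbitrary integrable convex $g$. For a cell $T$ of level $j$, put
$$\delta_T=\ell_T-q_T,\qquad e_T=\rho^{-j(d+2)}E_T(g),$$
and let $\omega(e)=\sqrt e+Ke$. The next lemma says that the $\delta_T$ nearly obey the rules of the mechanism.

**Lemma 6** Let $T$ be a cell of level $j$.

(a) If $T$ is fixed, then $|\delta_T-a|\le C\rho^{2j}\omega(e_T)$ on $T$.

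(b) If $T$ is stopped, then $\delta_T\ge-C\rho^{2j}\omega(e_T)$ at the center of $Z_T$.

(c) If $T$ and $T'$ share a facet, then $|\delta_T-\delta_{T'}|\le C\rho^{2j}\omega(e_T+e_{T'})$ on that facet.

*Proof.* Divide lengths by $\rho^j$ and function values by $\rho^{2j}$. Let $h$ be the affine function $\delta_T-a$ on $T$, and put $m=\max_T|h|$. Since $\psi(f-\ell_T)=-\psi h-u$, (3) and (4) give
$$\int_T(g-\ell_T)\le Ce_T,\qquad\int_T(-\psi h-u)_+\le Ce_T. \tag{5}$$

If $T$ is fixed, then $\int_{T^-}(-\psi h)_+\le Ce_T$. This integral is continuous and positively homogeneous in $h$. It vanishes only when $h=0$, because an affine function that is nonnegative near $\partial T^-$ and nonpositive on $T^*$ is zero. By compactness, the integral is at least $cm$. This proves (a).

If $T$ is stopped, then $\int_{Z_T}(-\delta_T)_+\le Ce_T$, and Jensen's inequality proves (b).

For (c), we first show that every cell satisfies
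$$m\le C(1+Ke_T). \tag{6}$$
We may assume $m\ge1$. By equivalence of norms on affine functions, there is a ball of fixed radius, centered on $\partial T^*$, on which $h$ has constant sign and $|h|\ge c_1m$. Within this ball, $-\psi h\ge c_1m$ on one side of $\partial T^*$. By Lemma 4(a), $u\le c_1/2$ within distance $c/K$ of $\partial T^*$. The second integral in (5) is therefore at least $cm/K$, which proves (6).

Put $e=e_T+e_{T'}$ and $\ell=\ell_{T'}-\ell_T$. By (6), the gradient of $\ell$ has norm at most $G=C(1+Ke)$. On the common facet, $\ell=\delta_{T'}-\delta_T$. Let $\mu$ be the maximum of $|\ell|$ there. The two cells have comparable scales, so after exchanging them if necessary, we may assume that $\ell=\mu$ at a vertex of the facet.

Contract the facet toward that vertex by the factor $1/4$. On the contracted facet, $\ell\ge\mu/2$. Choose a $(d-1)$-dimensional ball of fixed radius in its relative interior. The cylinder over this ball, of height $c\min\{\mu/G,1\}$ on the side of $T$, lies in $T$ and has $\ell\ge\mu/4$ throughout. Since $g\ge\ell_{T'}$ everywhere, $g-\ell_T\ge\ell$. Thus (5) gives
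$$\mu\min\{\mu/G,1\}\le Ce .$$
It follows that $\mu\le C(\sqrt{Ge}+e)\le C\omega(e)$. □

**Proposition 7** If the root has label 1, then $\Delta(f)\ge I+c\,2^LL^{-2}\theta^2/K$.

*Proof.* Fix $g$ and put $E=\sum_TE_T(g)$. For an internal node $v$, let $E_v$ be the sum of $E_T(g)$ over the cells that meet a plate of $v$. For a leaf, use the cells that meet $P_v$. If $v$ has depth $j$, define
$$\epsilon_v=\Psi(\rho^{-jd}E_v),\qquad\Psi(x)=\sqrt x+x/\theta .$$
Since $K\rho^{-j}\le1/\theta$, all the errors in Lemma 6 for these cells are at most $C\rho^j\epsilon_v$. For each node $v$, choose one cell $T$ containing the port of $P_v$, and let $\zeta_v$ be $\rho^{-j}$ times the value of $\delta_T$ at that port.

Let $v$ be internal. Any two cells containing a given vertex are joined by a chain of at most $C$ cells containing it, in which consecutive cells share a facet. By Lemma 6(c), all the values $\delta_T$ at a vertex of a plate of $v$ therefore agree to within $C\rho^j\epsilon_v$. Together with parts (a) and (b), this shows that the functions
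$$x\mapsto\rho^{-j}\delta_T(z_v+\rho^jx),$$
indexed by the plates of $v$, violate the admissibility constraints by at most $C\epsilon_v$.

For a fixed consistent finite system of linear equations and inequalities, the distance to the solution set is at most a constant times the largest violation (Hoffman 1952). Our family is thus within $C\epsilon_v$ of an admissible one, and Lemma 3(b) gives
$$\zeta_v\ge\frac1N\sum_{i=1}^N\zeta_{v(i,y_i)}-C\epsilon_v\qquad\text{for all }y\in\mathcal C. \tag{7}$$
The outer cells and the leaf cells are fixed. Lemma 6(a) and (c) therefore also give $\zeta_v\le C\epsilon_v$ at the root, and $\zeta_v\ge\theta t_v-C\epsilon_v$ at each leaf.

At a node with label 1, the word $w$ belongs to $\mathcal C$. Taking $y=w$ in (7) selects exactly its $N$ children with label 1. Let $\mathcal D_j$ be the set of $N^j$ nodes of depth $j$ reached from the root in this way. Every leaf in $\mathcal D_L$ has $t_v=\gamma^L$, so iterating (7) yields
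$$\theta\gamma^L\le C\sum_{j=0}^LN^{-j}\sum_{v\in\mathcal D_j}\Psi(\rho^{-jd}E_v).$$
For each $j$, we have $\sum_{v\in\mathcal D_j}E_v\le CE$ and $N^{-j}\rho^{-jd}=A^j$. Since $\Psi$ is increasing and concave,
$$\theta\gamma^L\le CL\,\Psi(A^LE).$$
One of the two terms of $\Psi(A^LE)$ is therefore at least $c\theta\gamma^L/L$. In either case, $A^LE\ge c\theta^2\gamma^{2L}/L^2$. Using $\gamma>1/10$ and $K=(200A)^L$, we obtain $E\ge c\,2^LL^{-2}\theta^2/K$. The result follows from (4). □

## 7 MINIMAX RATES FOR SEQUENTIAL PROCEDURES

We can now prove the main result.

**Theorem 8** Fix $d\ge2$ and $s\ge0$, and put $\beta=\max\{s,2\}$. As $n\to\infty$, the following hold.

(a) For each fixed $\sigma>0$, $\;R_n(s,\sigma)=n^{-\beta/(2\beta+d)+o(1)}$.

(b) For exact evaluations, $R_n(s,0)\ge n^{-\beta/d-o(1)}$. If $s\ge2$, then $R_n(s,0)=n^{-s/d+o(1)}$.

Both equalities remain true when only nonsequential procedures are allowed.

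*Proof.* The upper bounds follow from Proposition 1, since $\mathcal F_s\subset\mathcal F_0$.

For the lower bounds, fix a large $N$, so that in particular $\rho<1/20$. Put $\kappa=c_0\rho^{L(\beta-2)}/K$. By Lemma 4(c) and interpolation between consecutive derivative bounds, $\kappa f\in\mathcal F_s$ for every labeling, provided that the constant $c_0\le1$ is small enough. We have $\Delta(\kappa f)=\kappa\Delta(f)$. For large $L$, Propositions 5 and 7 show that every value of $\Delta(\kappa f)$ under root label 1 exceeds every value under root label 0 by at least
$$\varepsilon_L=\kappa\theta^2/K=c_0\big(\rho^\beta/(200A)^4\big)^L. \tag{8}$$

We next find a budget $n_L$ for which the laws of $\hat\Delta$ under the two root labels are within total variation distance $1/10$. By Lemma 4(d), a value of $\kappa f$ depends on at most one leaf label. When $\sigma=0$, Lemma 2 therefore permits
$$n_L=k_L-1\asymp\big(\rho^{-d}/(10A)\big)^L. \tag{9}$$

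Suppose that $\sigma>0$, and write $b_v$ for the label of leaf $v$. At a point $x\in P_v$, the mean of an observation is a known quantity plus $\alpha(x)\rho^{\beta L}b_v$, where $\alpha(x)\in[0,1]$ is known. Give each leaf a stream of independent normal variables with mean $\rho^{\beta L}b_v$ and variance $\sigma^2$. We can simulate an observation at $x$ from the next entry of the stream. To do so, multiply the entry by $\alpha(x)$, and add the known quantity and independent normal noise of variance $(1-\alpha(x)^2)\sigma^2$.

Put $n_0=\lfloor\sigma^2\,20^{-2L-2}\rho^{-2\beta L}\rfloor$, which tends to infinity with $L$. The two possible laws of the first $n_0$ entries of a stream have total variation distance
$$\pi\le\rho^{\beta L}\sqrt{n_0}/\sigma\le20^{-L-1}.$$
They can thus be written as $(1-\pi)\mu+\pi\mu_b$, for $b=0,1$, with a common probability measure $\mu$. To generate these entries, toss an independent coin with success probability $\pi$ at each leaf, and read the label only on success.

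The expected number of successes is at most $(2N)^L20^{-L-1}=k_L/20$. With probability at least $9/10$, there are fewer than $k_L/2$, and this event is independent of the labels. Any other label needs to be read only when its stream is used more than $n_0$ times. With the budget
$$n_L=\lfloor n_0k_L/2\rfloor\asymp\big(\rho^{-(2\beta+d)}/(4000A)\big)^L, \tag{10}$$
this happens for fewer than $k_L/2$ leaves. Conditional on any coin outcome with fewer than $k_L/2$ successes, Lemma 2 therefore applies. This proves the total variation bound.

In both cases, compare $\hat\Delta$ with the midpoint of the gap (8). The two error probabilities of this test sum to at least $9/10$. Hence, for every procedure with budget $n_L$, some labeling satisfies
$$\mathbb P\big(|\hat\Delta-\Delta(\kappa f)|\ge\varepsilon_L/2\big)\ge9/20. \tag{11}$$
In particular, $R_n\ge\varepsilon_L/5$ for $n\le n_L$. For each $n$, take the least $L$ with $n\le n_L$. When $\sigma>0$, (8) and (10) give
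$$\limsup_{n\to\infty}\frac{\log(1/R_n)}{\log n}\le\frac{\beta\log(1/\rho)+4\log(200A)}{(2\beta+d)\log(1/\rho)-\log(4000A)} .$$
Now let $N\to\infty$. Then $\rho\to0$ while $A$ stays fixed, so the right side tends to $\beta/(2\beta+d)$. When $\sigma=0$, the same argument with (9) gives $\beta/d$. □

The lower bounds also cover data-dependent stopping, and the bound on design points covers correlated noise.

**Corollary 9** Fix $d\ge2$, $s\ge0$ and $\eta>0$, and put $\beta=\max\{s,2\}$. Suppose that a sequential procedure, with any stopping rule, estimates $\Delta(f)$ to within $\varepsilon$ with probability at least $2/3$ for every $f\in\mathcal F_s$. For all sufficiently small $\varepsilon$, the following hold.

(a) With independent normal noise of fixed variance $\sigma^2>0$, the expected number of observations is at least $\varepsilon^{-2-d/\beta+\eta}$ for some $f\in\mathcal F_s$.

(b) With any additive noise whose joint law does not depend on $f$, the expected number of distinct design points is at least $\varepsilon^{-d/\beta+\eta}$ for some $f\in\mathcal F_s$.

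*Proof.* In case (b), the procedure can be simulated with one exact evaluation per distinct point, so we use (9). In case (a) we use (10). Take the largest $L$ with $\varepsilon_L>2\varepsilon$.

Suppose that the expected count is at most $n_L/20$ for every $f$. Stop the procedure before its count exceeds $n_L$. By Markov's inequality, its failure probability is then at most $1/3+1/20<9/20$, which contradicts (11). For $N$ large enough in terms of $\eta$, and $\varepsilon$ small enough, $n_L/20$ exceeds the stated bound. □

## 8 DISCUSSION

First, enlarging the design in response to the data does not improve the worst-case exponent for estimating $\Delta(f)$. For $s\ge2$, a regular design of order $\varepsilon^{-d/s}$ points, each replicated of order $\varepsilon^{-2}$ times, is optimal up to a factor $\varepsilon^{-o(1)}$. This holds both for the number of points and for the number of runs, and it applies to Bayesian and frequentist procedures alike. Sequential sampling may still help for particular functions.

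Second, common random numbers can give only a limited worst-case gain. When they are modeled as correlated additive noise whose law does not depend on $f$, they may reduce the need for replication. By Corollary 9(b), they cannot reduce the required number of distinct points below $\varepsilon^{-d/\beta+o(1)}$.

Third, smoothness below order two does not affect the exponent in the noisy problem. Bounded measurable functions and functions with Lipschitz gradient both give $2/(d+4)$. For $s<2$, the distance can thus be estimated at a faster rate than the function itself.

Finally, we have not determined the factor $n^{o(1)}$. The network of Section 5 needs at least two dimensions, and the identity (4) is specific to $L^1$. The sequential rates for $d=1$, and for $L^p$ distances with $p>1$, are not settled here.

## REFERENCES

Belovs, A., E. Blais, and A. Bommireddi. 2020. "Testing Convexity of Functions over Finite Domains". In *Proceedings of SODA 2020*. arXiv:1908.02525.

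Berman, P., S. Raskhodnikova, and G. Yaroslavtsev. 2014. "$L_p$-Testing". In *Proceedings of STOC 2014*, 164–173.

Blanchard, G., A. Carpentier, and M. Gutzeit. 2018. "Minimax Euclidean Separation Rates for Testing Convex Hypotheses in $\mathbb R^d$". *Electronic Journal of Statistics* 12. arXiv:1702.03760.

Castro, R., R. Willett, and R. Nowak. 2005. "Faster Rates in Regression via Active Learning". In *Advances in Neural Information Processing Systems 18*.

Chen, X., A. De, S. Nadimpalli, R. A. Servedio, and E. Waingarten. 2025. "Lower Bounds for Convexity Testing". In *Proceedings of SODA 2025*. arXiv:2410.17958.

Edelsbrunner, H., and R. Seidel. 1986. "Voronoi Diagrams and Arrangements". *Discrete & Computational Geometry* 1:25–44.

Ferreira Pinto, R., Jr., C. Marcussen, E. Mossel, and S. Nadimpalli. 2026. "Learning and Testing Convex Functions". In *Proceedings of APPROX/RANDOM 2026*, Article 62.

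Gao, F., and J. A. Wellner. 2017. "Entropy of Convex Functions on $\mathbb R^d$". *Constructive Approximation* 46. arXiv:1502.01752.

Giles, M. B. 2008. "Multilevel Monte Carlo Path Simulation". *Operations Research* 56 (3): 607–617.

Hoffman, A. J. 1952. "On Approximate Solutions of Systems of Linear Inequalities". *Journal of Research of the National Bureau of Standards* 49 (4): 263–265.

Jian, N., and S. G. Henderson. 2020. "Estimating the Probability that a Function Observed with Noise Is Convex". *INFORMS Journal on Computing* 32 (2). arXiv:1703.04185.

Jian, N., S. G. Henderson, and S. R. Hunter. 2014. "Sequential Detection of Convexity from Noisy Function Evaluations". In *Proceedings of the 2014 Winter Simulation Conference*.

Juditsky, A., and A. Nemirovski. 2002. "On Nonparametric Tests of Positivity/Monotonicity/Convexity". *The Annals of Statistics* 30 (2): 498–527.

Kempe, A. B. 1876. "On a General Method of Describing Plane Curves of the $n$th Degree by Linkwork". *Proceedings of the London Mathematical Society* 7:213–216.

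McColl, W. F. 1981. "Planar Crossovers". *IEEE Transactions on Computers* C-30 (3): 223–225.

Parnas, M., D. Ron, and R. Rubinfeld. 2006. "Tolerant Property Testing and Distance Approximation". *Journal of Computer and System Sciences* 72 (6): 1012–1042.

Sherstov, A. A. 2013. "The Intersection of Two Halfspaces Has High Threshold Degree". *SIAM Journal on Computing* 42 (6): 2329–2374.
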